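# On the small-ball condition for Fourier dictionaries and the logarithmic Sobolev constant of flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the logarithmic Sobolev constant of every flat torus, in every dimension, up to a factor $e^2$. It is governed by the densest sublattice of the lattice of frequencies. The first part of the paper draws the consequences for linear aggregation. Trigonometric polynomials with frequencies in an arbitrary ellipsoid satisfy dimension-free moment and small-ball inequalities, which match the obstructions given by Fejér kernels up to absolute constants and a concave majorization. The second part is devoted to the inequality itself, which we prove at all scales. It strengthens the reverse Minkowski theorem of Regev and Stephens-Davidowitz, and it transfers to Cayley graphs of finite abelian groups.

Keywords: small-ball property, linear aggregation, logarithmic Sobolev inequality, hypercontractivity, flat torus, reverse Minkowski theorem.

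## 1 Introduction

Let $(X,Y)$ be a random pair with $\mathbb E Y^2<\infty$, and let $(X_i,Y_i)_{i=1}^n$ be independent copies of it. Given a dictionary of $D$ functions with linear span $m$, empirical risk minimization (ERM) returns
$$\hat s_m\in\arg\min_{s\in m}\frac1n\sum_{i=1}^n\big(Y_i-s(X_i)\big)^2 .$$
Its excess risk is $\|\hat s_m-s_m\|_2^2$, where $s_m$ is the projection of $Y$ onto $m$. The optimal rate in this *linear aggregation* problem is $D/n$ [20]. Lecué and Mendelson [11] proved that ERM attains it, for independent or bounded noise, when the *small-ball condition* of [13],
$$\mathbb P\big(|f(X)|\ge\kappa\|f\|_2\big)\ge\beta\qquad\text{for all }f\in m,\tag{1}$$
holds with absolute constants.

Saumard [17] examined (1) on classical bases. Using the Fejér kernel, he showed that $\beta$ tends to zero along the Fourier basis, and he pointed out how little is known about (1) for trigonometric dictionaries.

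Several variables bring a second phenomenon. Trigonometric polynomials of bounded total degree in $d$ variables satisfy (1) with constants independent of $d$, although $D\to\infty$. The reason is that hypercontractivity on the circle tensorizes [4, 21]. This argument needs a product structure, which a Fourier dictionary with frequencies in a general ellipsoid does not have. Every sublattice of frequencies still carries a Fejér kernel, and the question is whether other obstructions appear as $d$ grows.

After a linear change of variables, the frequencies are the points of a lattice $L\subset\mathbb R^d$ in a Euclidean ball, and $X$ is uniform on the flat torus $\mathbb T_L=\mathbb R^d/L^*$, where $L^*$ is the dual lattice. Set
$$\Delta=\Delta(L)=\max_{M\ne\{0\}}(\det M)^{-1/\operatorname{rank}M},$$
where $M$ runs over the sublattices of $L$ and $\det M$ is the covolume of $M$ in its span. Let $c_{LS}(L)$ be the best constant in the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le c\|\nabla f\|_2^2$ on $\mathbb T_L$. Our main result, Theorem 5, gives for every lattice in every dimension
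$$\frac{\Delta^2}{\pi e^2}\ \le\ c_{LS}(L)\ \le\ \frac{\Delta^2}{\pi}.\tag{2}$$

The closest earlier work is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [15], conjectured by Dadush (see [6]). It controls the number of short vectors of a lattice with $\Delta\le1$. Together with standard semigroup arguments it yields $c_{LS}\le C\Delta^2\ln^2(2d)$, the best general bound that we know how to extract from the literature. That route goes through the mixing time of Brownian motion, which is of order $\ln d$ already for $\mathbb Z^d$, so it cannot give (2). In the other direction, (2) implies the reverse Minkowski theorem with a parameter of optimal order.

Section 2 treats the small-ball condition and ERM. Section 3 presents the logarithmic Sobolev inequality and two further consequences. The proofs are gathered in Sections 4 and 5.

## 2 The small-ball method for multivariate Fourier dictionaries

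We describe the obstructions in Section 2.1, give the converse bounds in Section 2.2, and return to ERM in Section 2.3.

### 2.1 Limits imposed by Fejér kernels

Let $P$ be the uniform probability on $\mathbb T_L$. All norms refer to $P$. The characters of $\mathbb T_L$ are $e_\gamma(x)=e^{2\pi i\langle\gamma,x\rangle}$, $\gamma\in L$. For $R>0$, let $m_R$ be the space of real functions in $\operatorname{Span}\{e_\gamma:|\gamma|\le R\}$, and let $D$ be its dimension.

The choice $L=Q^{1/2}\mathbb Z^d$ corresponds to a uniform design on $[0,1]^d$ with the frequencies $\{k\in\mathbb Z^d:k^TQk\le R^2\}$. Fix $\kappa\in(0,1)$ and write $\beta(R)$ for the best constant in (1) on $m_R$.

Define
$$F(R)=\max_M\Big\{\frac k2\ln\frac{2eR^2}{k}-\ln\det M\Big\},\qquad k=\operatorname{rank}M .$$
Here and below the sublattice $\{0\}$ is allowed. It has determinant $1$ and contributes $0$. Up to a constant dilation of $R$, the quantity $e^{F(R)}$ is the largest number of frequencies that a volume count predicts for a sublattice.

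**Proposition 1.** *For every $R>0$, $\ \beta(R)\le\kappa^{-1}e^{-F(R/5)/2}$.*

**Remark 2.** For $L=\mathbb Z$, Saumard [17] asked for the exact order of $\beta$. It is $\ln D/D$, by the following elementary argument, in which $D$ is large.

Take $r=\lceil\ln D\rceil$, $j=\lfloor R/r\rfloor$ and $f(x)=(\sin(\pi jx)/(j\sin\pi x))^{2r}\in m_R$. Then $\|f\|_2\ge D^{-1/2}$, while $f\le1/D$ for $1/j\le|x|\le1/2$. Hence $\beta\le2/j$.

Conversely, let $\|f\|_2=1$ and $b=P(|f|\ge\kappa)\le1/4$. The trigonometric Remez inequality [5, Section 5.1] gives $\|f\|_\infty\le\kappa e^{CDb}$. Thus $1-\kappa^2\le be^{2CDb}$, which forces $b\ge c\ln D/D$.

### 2.2 Dimension-free lower bounds

For $\tau>0$ set
$$V(\tau)=\max_M\ \ln\frac{1}{\tau^{k/2}\det M},\qquad H(R)=\inf_{\tau>0}\{\tau R^2+V(\tau)\}.$$
We have $V\ge0$, and $V(\tau)=0$ exactly when $\tau\ge\Delta^2$. In particular $H(R)\le\Delta^2R^2$.

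Optimizing in $R$ for each $M$ shows that $V(\tau)=\sup_R\{F(R)-\tau R^2\}$. So $H$ is the least concave majorant of $F$, both being viewed as functions of $R^2$.

**Theorem 3.** *Let $L$ be any lattice and $R>0$.*

*(i) For all $f\in m_R$, $q\ge2$ and $\tau>0$,*
$$\|f\|_q\le(q-1)^{\pi\tau R^2}e^{(1/2-1/q)V(\tau)}\|f\|_2 .$$
*In particular $\|f\|_q\le(q-1)^{\pi\Delta^2R^2}\|f\|_2$.*

*(ii) For all $f\in m_R$, $\|f\|_4^4\le e^{H(4R)}\|f\|_2^4$. Consequently $\beta(R)\ge(1-\kappa^2)^2e^{-H(4R)}$.*

*(iii) Every smooth real function $f$ with $\|\nabla f\|_2\le2\pi R\|f\|_2$ satisfies*
$$P\big(|f|\ge\kappa\|f\|_2\big)\ge\exp\Big(-\frac{H(4R)+\ln2}{1-\kappa^2}\Big).$$

The number $\Delta^2R^2$ thus plays the role that the degree plays for polynomials in independent variables. For example, if $Q$ is any positive definite integer matrix, all Gram determinants are positive integers and $\Delta\le1$. Polynomials with frequencies $k^TQk\le r$ then satisfy $\|f\|_q\le(q-1)^{\pi r}\|f\|_2$, whatever the number of variables. In high dimension, most lattices of determinant one also have $\Delta=1$ [18].

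Part (iii) involves no cut-off on the frequencies. It is a dimension-free counterpart of the small-ball estimate for smooth directions in [17, Section 3.2].

Proposition 1 and Theorem 3 together give, for every $\tau>0$,
$$\frac12V(50\tau)-\ln\frac1\kappa\ \le\ \sup_{R>0}\Big\{\ln\frac1{\beta(R)}-\tau R^2\Big\}\ \le\ V\Big(\frac\tau{16}\Big)+2\ln\frac1{1-\kappa^2}.$$
Fejér kernels therefore determine the concave majorant of $\ln(1/\beta)$, up to constants that depend only on $\kappa$. In particular, a family of lattices of arbitrary dimensions satisfies a uniform bound $\beta(R)\ge ce^{-CR^2}$ if and only if $\Delta$ is bounded on the family.

We do not determine $\beta(R)$ at each single radius. Whether $H(4R)$ can be replaced by $C+CF(CR)$ in (ii) is left open.

### 2.3 The excess risk of ERM

Let $X$ be uniform on $\mathbb T_L$ and $m=m_R$. Put $\zeta=Y-s_m(X)$, $\mathcal C_m^2=\mathbb E\zeta^2$ and $\theta=e^{H(4R)}$. The noise may be heteroscedastic and the model misspecified.

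**Corollary 4.** *There is an absolute constant $C$ such that the following holds.*

*(i) If $x>0$ and $n\ge C\theta(D+x)$, there is an event $\Omega$ of probability at least $1-2e^{-x}$, depending only on the design, such that*
$$\mathbb E\big[\|\hat s_m-s_m\|_2^2\mathbf 1_\Omega\big]\le4\,\mathcal C_m^2D/n .$$

*(ii) Consider a sequence of problems with $D\to\infty$, $\theta D/n\to0$, $\mathcal C_m>0$ and $\mathbb E\zeta^4/\mathcal C_m^4$ bounded. Then $n\|\hat s_m-s_m\|_2^2/(D\mathcal C_m^2)\to1$ in probability.*

On the circle $\theta$ is of order $D$, and (ii) covers $D=o(\sqrt n)$. This is essentially the range in which concentration of the excess risk is proved in [17]. When $\Delta R$ is bounded, (ii) covers the whole range $D=o(n)$.

## 3 Logarithmic Sobolev inequalities on flat tori

### 3.1 The main theorem

For $g\ge0$ write $\operatorname{Ent}(g)=\int g\ln g\,dP-\int g\,dP\,\ln\int g\,dP$.

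**Theorem 5.** *For every lattice $L$, every $\tau>0$ and every smooth real function $f$ on $\mathbb T_L$,*
$$\operatorname{Ent}(f^2)\le\frac\tau\pi\|\nabla f\|_2^2+V(\tau)\|f\|_2^2 .\tag{3}$$
*Conversely, if (3) holds for all $f$ with a number $W$ in place of $V(\tau)$, then $W\ge V(e^2\tau)$.*

Taking $\tau=\Delta^2$ in the first statement and $W=0$ in the second gives (2).

Geometrically, $1/\det M$ is the volume of the quotient torus whose characters are $M$. The theorem says that Gaussian bumps on such quotients are extremal, up to a factor $e^2$ in the scale $\tau$. By Herbst's argument [1], it also implies that every $1$-Lipschitz function $g$ on $\mathbb T_L$ satisfies
$$P\Big(g\ge\int g\,dP+r\Big)\le e^{-\pi r^2/\Delta^2},\qquad r>0 .$$

For $L=\mathbb Z^d$ one has $\Delta=1$ and $c_{LS}=1/(2\pi^2)$, by [21] and tensorization. We do not know whether this is the largest possible value of $c_{LS}/\Delta^2$.

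The proof optimizes over the function and the lattice together. An almost optimal pair either splits along a sublattice or has an isotropic Fisher information matrix. This dichotomy is borrowed from Shapira and Weiss [19] and from [15], and it has a parallel in the theory of Brascamp–Lieb inequalities [3].

The isotropic case rests on Lemma 8 below. It says that the heat flow dissipates Fisher information at least as fast as reduction modulo $L^*$ hides a Gaussian vector. The use of a Poincaré inequality to quantify a drop of Fisher information comes from work on the entropic central limit theorem [2, 10].

### 3.2 Theta series and Cayley graphs

Let $\Theta_L(\tau)=\sum_{\gamma\in L}e^{-\pi\tau|\gamma|^2}$. The reverse Minkowski theorem [15] states that $\Theta_L(\tau)\le3/2$ when $\Delta\le1$ and $\tau\ge100(\ln d+2)^2$. Its authors asked whether $\Theta_L\le\Theta_{\mathbb Z^d}$ for all such lattices. See [8, 12, 16] for later work around this theorem. The next corollary gives the comparison up to an absolute dilation.

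**Corollary 6.** *If $\Delta\le1$, then $\ln\Theta_L(\tau)\le4de^{-\tau/2}$ for $\tau\ge1$. In particular $\Theta_L(\tau)\le3/2$ for $\tau\ge2\ln(10d)$. Moreover, $\Theta_L(30\tau)\le\Theta_{\mathbb Z^d}(\tau)$ for all $\tau>0$.*

Theorem 5 also has a discrete form. A finite abelian group with $d$ chosen generators can be written as $G=\mathbb Z^d/\Lambda$, the generators being the images of the coordinate vectors $\mathbf e_i$. Let $c_G$ be the best constant in
$$\operatorname{Ent}(f^2)\le c\sum_{i=1}^d\mathbb E\big(f(x+\mathbf e_i)-f(x)\big)^2,$$
where $x$ is uniform on $G$. This is the logarithmic Sobolev inequality of the associated random walk [7].

**Corollary 7.** *With $\Delta=\Delta(\Lambda^*)$, one has $(\Delta^2-2)/24\le c_G\le4\Delta^2$.*

Here $\Delta\ge1$, because $\Lambda^*\supset\mathbb Z^d$. So $1+c_G$ is determined up to an absolute factor, for every group and any number of generators.

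## 4 Proofs related to Section 2

Theorem 5 is taken for granted in this section. We write $p_t$ for the density, with respect to $P$, of a $\mathcal N(0,t\,\mathrm{Id})$ vector reduced modulo $L^*$. Thus $p_t=\sum_{\gamma\in L}e^{-2\pi^2t|\gamma|^2}e_\gamma$.

**Proof of Proposition 1.** The bound is trivial if $F(R/5)=0$. Otherwise let $M$, of rank $k\ge1$, attain the maximum in $F(R/5)$. Let $B$ be the ball of radius $R/2$ in the span of $M$, and put
$$w(y)=\frac{\operatorname{vol}(B\cap(B+y))}{\operatorname{vol}B}.$$
The functions $w$ and $w^2$ are continuous, positive definite and supported in $2B$. Hence $f=\sum_{\gamma\in M}w(\gamma)e_\gamma$ belongs to $m_R$, is nonnegative, and has $\|f\|_1=w(0)=1$.

The $M$-periodization of $w^2$ is positive definite, so its value at $0$ is at least its mean. Using $\int w=\operatorname{vol}B$ and the Cauchy–Schwarz inequality, we get
$$\|f\|_2^2=\sum_{\gamma\in M}w(\gamma)^2\ge\frac{\int w^2}{\det M}\ge\frac{2^{-k}\operatorname{vol}B}{\det M}\ge\frac{(R/(2\sqrt k))^k}{\det M}\ge e^{F(R/5)} .$$
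The last two steps use the cube inscribed in $B/2$ and the inequality $2e/25\le1/4$. Markov's inequality gives $P(|f|\ge\kappa\|f\|_2)\le1/(\kappa\|f\|_2)$, and the result follows. ∎

**Proof of Theorem 3.** We use Gross's argument [9]. Let $g$ be smooth and positive, let $p>1$, and set $q=q(t)=1+(p-1)e^{2\pi t/\tau}$ and $h=(p_t*g)^{q/2}$. Differentiation, an integration by parts and (3) give
$$\frac{d}{dt}\ln\|p_t*g\|_{q}=\frac{q'}{q^2\|h\|_2^2}\Big(\operatorname{Ent}(h^2)-\frac\tau\pi\|\nabla h\|_2^2\Big)\le\frac{q'}{q^2}V(\tau).$$
Therefore
$$\|p_t*g\|_q\le e^{(1/p-1/q)V(\tau)}\|g\|_p\qquad\text{when }q-1=(p-1)e^{2\pi t/\tau}.\tag{4}$$
This extends to all $g\in L_p$, by approximation and because $|p_t*g|\le p_t*|g|$.

Any $f\in m_R$ can be written as $p_t*g$ with $\|g\|_2\le e^{2\pi^2tR^2}\|f\|_2$. Taking $p=2$ and $t=\tau\ln(q-1)/(2\pi)$ proves (i).

For $q=4$, since $\pi\ln81<16$, we obtain $\|f\|_4^4\le e^{16\tau R^2+V(\tau)}\|f\|_2^4$. Optimizing in $\tau$ and applying the Paley–Zygmund inequality to $f^2$ proves (ii).

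For (iii), let $\|f\|_2=1$ and $A=\{|f|\ge\kappa\}$. By (3) and $4\pi<16$, we have $\operatorname{Ent}(f^2)\le H(4R)$. Apply the variational inequality $\int f^2g\,dP\le\operatorname{Ent}(f^2)+\ln\int e^g\,dP$ to $g=\mathbf 1_A\ln(1/P(A))$. As $\int_Af^2dP\ge1-\kappa^2$, this gives $(1-\kappa^2)\ln(1/P(A))\le H(4R)+\ln2$. ∎

**Proof of Corollary 4.** Let $\varphi(x)\in\mathbb R^D$ collect the real trigonometric orthonormal basis of $m$, so that $|\varphi(x)|^2=D$. Set
$$\Sigma=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^T,\qquad u=\frac1n\sum_i\zeta_i\varphi(X_i),\qquad v=\frac{D\,\mathcal C_m^2}{n}.$$
Since $\mathbb E[\zeta\varphi(X)]=0$, we have $\mathbb E|u|^2=v$. When $\Sigma$ is invertible, the excess risk equals $|\Sigma^{-1}u|^2$.

Oliveira's theorem [14] applies to an isotropic vector whose marginals satisfy $\|f\|_4^4\le\theta\|f\|_2^4$. It states that, with probability at least $1-2e^{-x}$,
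$$\Sigma\succeq(1-\eta)\,\mathrm{Id},\qquad\eta=C'\sqrt{\theta(D+x)/n},$$
where $C'$ is absolute. Its hypothesis holds by Theorem 3(ii). Let $\Omega$ be this event. Part (i) follows once $\eta\le1/2$.

For (ii), take $x=D$, so that $\eta\to0$ and $\mathbb P(\Omega)\to1$. With $K_{ij}=\langle\varphi(X_i),\varphi(X_j)\rangle$,
$$|u|^2=\frac D{n^2}\sum_i\zeta_i^2+\frac1{n^2}\sum_{i\ne j}\zeta_i\zeta_jK_{ij}.$$
The second term is a degenerate $U$-statistic. Since $\mathbb E[K_{12}^2\mid X_1]=D$, its variance is at most $2D\,\mathbb E\zeta^4/n^2$. Thus $|u|^2/v\to1$ in $L_2$.

In $\langle u,\Sigma u\rangle=n^{-3}\sum_{i,j,l}\zeta_i\zeta_lK_{ij}K_{jl}$, only the terms with $i=l$ can have nonzero mean. This gives $\mathbb E\langle u,\Sigma u\rangle=v(1+(D-1)/n)$. The nonnegative variable $(\langle u,\Sigma u\rangle-(1-\eta)|u|^2)\mathbf 1_\Omega$ therefore has mean $o(v)$, and $\langle u,\Sigma u\rangle/v\to1$ in probability. We conclude with the bounds
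$$\frac{|u|^3}{\langle u,\Sigma u\rangle}\le|\Sigma^{-1}u|\le\frac{|u|}{1-\eta},$$
which hold on $\Omega$, the first by the Cauchy–Schwarz inequality. ∎

## 5 Proofs related to Section 3

### 5.1 Proof of Theorem 5

By a *density* we mean a smooth positive function $\mu$ on $\mathbb T_L$ with $\int\mu\,dP=1$. Its Fisher matrix and Fisher information are
$$J(\mu)=\int\frac{\nabla\mu\,\nabla\mu^T}{\mu}\,dP,\qquad I(\mu)=\operatorname{tr}J(\mu).$$
Write $\mu_t=p_t*\mu$. Integration by parts gives $\frac d{dt}\operatorname{Ent}(\mu_t)=-\frac12I(\mu_t)$. By convexity, $I(\mu_t)\le I(\mu)$ and $\operatorname{Ent}(\mu_t)\le\operatorname{Ent}(p_t)$. Hence
$$\operatorname{Ent}(\mu)-\frac t2I(\mu)\le\operatorname{Ent}(\mu_t)\le\operatorname{Ent}(p_t).\tag{5}$$

Let $Z\sim\mathcal N(0,t\,\mathrm{Id})$ in $\mathbb R^d$, let $\bar Z$ be its class modulo $L^*$, and set
$$\Gamma_t=\mathbb E\operatorname{Cov}(Z\mid\bar Z).$$
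This matrix measures how much of $Z$ is lost on the torus. The four lemmas used below are stated and proved after the main argument.

**Proof of Theorem 5.** Replacing $L$ by $\sqrt\tau L$ reduces the theorem to $\tau=1$. From now on write
$$V_L=\max_M\ln(1/\det M),\qquad t_*=\frac1{2\pi},\qquad\delta(\mu,L)=\operatorname{Ent}(\mu)-\frac{I(\mu)}{4\pi}-V_L .$$
The maximum is attained, because only finitely many sublattices have determinant below a given bound. To obtain (3), it suffices to show that $\delta\le0$. One then takes $\mu$ proportional to $f^2+\eta$ and lets $\eta\to0$.

We argue by induction on $d$, the case $d=0$ being trivial. Let $S$ be the supremum of $\delta(\mu,L)$ over all lattices of rank $d$ and all densities. Assume for contradiction that $S>0$.

*Step 1: a priori bounds.* By (5) and Lemma 10, for $t\ge t_*$,
$$\delta(\mu,L)\le\frac{t-t_*}2I(\mu)+\frac{K_d}{\sqrt t}.$$
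Taking $t=t_*$ shows that $S<\infty$. Taking $t>t_*$ so large that $K_d/\sqrt t\le S/4$ gives a number $c=c(d,S)>0$ such that
$$\delta(\mu,L)\ge S/2\quad\Longrightarrow\quad I(\mu)\ge c.\tag{6}$$

*Step 2: choice of the lattice.* Fix $0<\varepsilon<S/2$ and a pair with $\delta(\mu,L)>S-\varepsilon$.

We may assume that $J=J(\mu)$ is invertible. Indeed, $J$ is singular exactly when the Gram determinant of $\partial_1\mu,\dots,\partial_d\mu$ in $L_2$ vanishes. For the density $(1-\eta)\mu+\eta p_1$, this determinant is a polynomial in $\eta$ that does not vanish at $\eta=1$. It is therefore nonzero for all small $\eta>0$.

For $A\in GL_d(\mathbb R)$, the function $y\mapsto\mu(A^Ty)$ is a density on $\mathbb T_{AL}$. It has the same entropy as $\mu$, and its Fisher matrix is $AJA^T$. Consider
$$\Psi(A)=\frac1{4\pi}\operatorname{tr}(AJA^T)+V_{AL}.$$
For every lattice $M$ of rank at most $d$ in $\mathbb R^d$,
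$$|\ln\det(AM)-\ln\det M|\le d\ln\max(\|A\|,\|A^{-1}\|),\tag{7}$$
so $\Psi$ is continuous. On a sublevel set of $\Psi$, the norm of $A$ is bounded, because $J$ is invertible and $V_{AL}\ge0$. Also $|\det A|$ is bounded below, because $V_{AL}\ge-\ln(|\det A|\det L)$. Thus $\Psi$ attains its minimum.

Passing to a minimizer can only increase $\delta$. We may therefore assume that the identity minimizes $\Psi$.

*Step 3: isotropy.* Since $\delta(\mu,L)>0$, Lemma 11 and the induction hypothesis show that no sublattice of rank strictly between $0$ and $d$ attains $V_L$. By the finiteness noted above, these sublattices miss the maximum by a fixed positive amount. By (7), for $A$ close to the identity,
$$V_{AL}=\max\{0,\,-\ln(|\det A|\det L)\}.$$
If $\det L>1$, a slight contraction would decrease $\Psi$. Hence $\det L\le1$ and
$$V_L=-\ln\det L.\tag{8}$$
Now take $A=e^{\eta B}$, with $B$ symmetric of trace zero. Then $V_{AL}$ is constant for small $\eta$, and differentiating $\Psi$ at $\eta=0$ gives $\operatorname{tr}(BJ)=0$. Therefore
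$$J(\mu)=\frac{I(\mu)}d\,\mathrm{Id}.\tag{9}$$

*Step 4: two bounds on $\Gamma_t$.* By definition of $S$, we have $\delta(\mu_t,L)\le S<\delta(\mu,L)+\varepsilon$. With (5), this gives
$$I(\mu)-I(\mu_t)\le4\pi\big(\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu_t)+\varepsilon\big)\le2\pi tI(\mu)+4\pi\varepsilon .$$
Lemma 8, (9) and (6) now yield
$$\frac{\operatorname{tr}\Gamma_t}{2t^2}\le\pi d+\frac{2\pi d\,\varepsilon}{c\,t}.\tag{10}$$

We also need a crude bound for small $t$. If $\lambda$ is a primitive vector of $L^*$, then $\det(L\cap\lambda^\perp)=|\lambda|\det L$. By (8), no sublattice has determinant smaller than $\det L$. So all nonzero vectors of $L^*$ have length at least $1$.

Let $Z'$ be a shortest representative of $\bar Z$. Then $Z'=Z$ when $|Z|<1/2$, and always $|Z-Z'|\le2|Z|$. Hence
$$\operatorname{tr}\Gamma_t\le\mathbb E|Z-Z'|^2\le16\,\mathbb E|Z|^4=16d(d+2)t^2.\tag{11}$$

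*Step 5: conclusion.* Apply (5) at time $t_*$, then (8) and Lemma 9, and finally (10) and (11):
$$S-\varepsilon<\operatorname{Ent}(p_{t_*})+\ln\det L\le-\frac d2+\int_0^{t_*}\min\Big\{8d(d+2),\ \pi d+\frac{2\pi d\,\varepsilon}{c\,t}\Big\}\,dt .$$
The right-hand side does not depend on the chosen pair. As $\varepsilon\to0$, it tends to $-d/2+\pi dt_*=0$ by dominated convergence. This contradicts $S>0$ and proves (3).

*The converse.* Constant functions show that $W\ge0$. Let $M$ be a sublattice of rank $k\ge1$. The orthogonal projection onto its span induces a surjective homomorphism $\mathbb T_L\to\mathbb T_M$. Composition with this map preserves entropy and Fisher information.

Let $\mu$ be the density obtained in this way from the heat kernel of $\mathbb T_M$ at time $t_*$. By Lemma 9, $\operatorname{Ent}(\mu)\ge-\ln\det M-k/2$ and $I(\mu)\le2\pi k$. Testing the inequality on $f=\sqrt\mu$ gives $W\ge-\ln\det M-k$. Maximizing over $M$, we get $W\ge V(e^2)$. ∎

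**Lemma 8.** *For every density $\mu$ and every $t>0$,*
$$\operatorname{tr}\big(J(\mu)\,\Gamma_t\big)\le t\big(I(\mu)-I(\mu_t)\big).$$

**Proof.** Let $U$ have density $\mu$ and be independent of $Z$. Put $\xi=\nabla\ln\mu$ and $\ell=\ln\mu_t$, viewed as periodic functions on $\mathbb R^d$. From $\nabla\mu_t=p_t*\nabla\mu$ we get $\nabla\ell(U+Z)=\mathbb E[\xi(U)\mid U+\bar Z]$. Therefore
$$\mathbb E|\xi(U)-\nabla\ell(U+Z)|^2=I(\mu)-I(\mu_t).$$

Fix $x$ and set $g_x(z)=\langle\xi(x),z\rangle-\ell(x+z)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}g_x(Z)\le t\,\mathbb E|\xi(x)-\nabla\ell(x+Z)|^2 .$$
On the other hand, $\ell(x+Z)$ is a function of $\bar Z$, so
$$\operatorname{Var}g_x(Z)\ge\mathbb E\operatorname{Var}\big(g_x(Z)\mid\bar Z\big)=\langle\xi(x),\Gamma_t\,\xi(x)\rangle .$$
Integrating these two inequalities against $\mu(x)\,dP(x)$ proves the lemma. ∎

**Lemma 9.** *For $t>0$, one has $I(p_t)=d/t-\operatorname{tr}\Gamma_t/t^2$ and*
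$$\operatorname{Ent}(p_t)=-\ln\det L-\frac d2\ln(2\pi et)+\int_0^t\frac{\operatorname{tr}\Gamma_u}{2u^2}\,du .$$

**Proof.** Let $\phi_t$ be the Lebesgue density of $Z$. The torus has volume $1/\det L$, so
$$p_t(x)=\frac1{\det L}\sum_{\lambda\in L^*}\phi_t(x+\lambda).$$
It follows that $\nabla\ln p_t(\bar Z)=-\mathbb E[Z\mid\bar Z]/t$. This gives the formula for $I(p_t)$.

Next, put
$$N(t)=\operatorname{Ent}(p_t)+\ln\det L+\frac d2\ln(2\pi et)=\mathbb E\ln\Big(1+\sum_{\lambda\ne0}\frac{\phi_t(Z+\lambda)}{\phi_t(Z)}\Big).$$
Since $\ln(1+y)\le\sqrt y$ and the square root is subadditive, $0\le N(t)\le\sum_{\lambda\ne0}e^{-|\lambda|^2/(8t)}$. Thus $N(t)\to0$ as $t\to0$. Finally,
$$N'(t)=-\frac12I(p_t)+\frac d{2t}=\frac{\operatorname{tr}\Gamma_t}{2t^2}.\qquad∎$$

**Lemma 10.** *There is a constant $K_d$, depending only on $d$, such that $\operatorname{Ent}(p_t)\le V_L+K_d/\sqrt t$ for all $t\ge t_*$.*

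**Proof.** Take a Korkine–Zolotarev reduced basis of $L$. Its Gram–Schmidt lengths satisfy $b_{i+1}\ge b_i/2$. Put $\eta=(4\pi t)^{-1/2}\le1$.

For $b>0$ and real $y$, comparison with an integral gives $\sum_{j\in\mathbb Z}e^{-4\pi^2tb^2(j+y)^2}\le1+\eta/b$. Summing over one coordinate at a time, we get
$$\|p_t\|_2^2=\sum_{\gamma\in L}e^{-4\pi^2t|\gamma|^2}\le\prod_{i=1}^d\Big(1+\frac\eta{b_i}\Big)\le1+2^d\eta\prod_{i:\,b_i<1}\frac1{b_i}.$$

Let $j$ be the last index with $b_j<1$, or $j=0$ if there is none. Then $b_i\le2^d$ for $i\le j$. The last product is thus at most $2^{d^2}/(b_1\cdots b_j)$. This is at most $2^{d^2}e^{V_L}$, because $b_1\cdots b_j$ is the determinant of a sublattice. Jensen's inequality now gives
$$\operatorname{Ent}(p_t)\le\ln\|p_t\|_2^2\le V_L+2^{d+d^2}\eta .\qquad∎$$

**Lemma 11.** *Suppose that $\delta\le0$ in all ranks smaller than $d$. If $V_L$ is attained by a sublattice $M$ with $0<\operatorname{rank}M<d$, then $\delta(\mu,L)\le0$ for every density $\mu$.*

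**Proof.** Let $E$ be the span of $M$. Since $M$ has minimal determinant, $M=L\cap E$. Let $L'$ be the orthogonal projection of $L$ onto $E^\perp$. It is a lattice with dual $L^*\cap E^\perp$, and $\mathbb T_{L'}$ is the kernel of the map $\mathbb T_L\to\mathbb T_M$.

The preimage in $L$ of a sublattice $M'\subset L'$ has determinant $\det M\det M'$. By minimality, $\det M'\ge1$. Thus $V_{L'}=0$, and clearly $V_M=V_L$.

Let $\bar\mu(x)$ be the average of $\mu(x+y)$ over $y\in\mathbb T_{L'}$, and put $\mu^x(y)=\mu(x+y)/\bar\mu(x)$. These are densities on $\mathbb T_M$ and $\mathbb T_{L'}$ respectively. The chain rule and the hypothesis give
$$\operatorname{Ent}(\mu)=\operatorname{Ent}(\bar\mu)+\int\operatorname{Ent}(\mu^x)\,\bar\mu\,dP\le\frac1{4\pi}\Big(I(\bar\mu)+\int I(\mu^x)\,\bar\mu\,dP\Big)+V_L .$$
By the Cauchy–Schwarz inequality, $I(\bar\mu)\le\int|\nabla_E\mu|^2/\mu\,dP$. Moreover $\int I(\mu^x)\bar\mu\,dP=\int|\nabla_{E^\perp}\mu|^2/\mu\,dP$. The two right-hand sides add up to $I(\mu)$. ∎

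### 5.2 Proofs related to Section 3.2

**Proof of Corollary 6.** Note that $\Theta_L(\tau)=p_{\tau/2\pi}(0)=\|p_{\tau/4\pi}\|_2^2$. Pairing $\lambda$ with $-\lambda$ in the periodized Gaussian gives $p_t(z)\ge p_t(0)e^{-|z|^2/(2t)}$. Hence $\ln p_t(0)\le\operatorname{Ent}(p_t)+d/2$.

Take $t=\tau/(2\pi)$, apply (3) to $\sqrt{p_t}$ and use $I(p_t)\le d/t$. This shows that
$$\ln\Theta_L(\tau)\le V(\tau)+d\le d+\frac d2\max\Big\{0,\ln\frac1\tau\Big\}.\tag{12}$$

Now let $\tau\ge1$, $g=p_{1/4\pi}$ and $p=1+e^{-(\tau-1)/2}$. We apply (4) at scale $1$, where $V$ vanishes, with time $(\tau-1)/(4\pi)$. Interpolating between $\|g\|_1=1$ and $\|g\|_2$, we obtain
$$\ln\Theta_L(\tau)\le2\ln\|g\|_p\le2(p-1)\ln\Theta_L(1)\le4de^{-\tau/2}.$$

For the last claim, put $u=30\tau$. Poisson summation gives $\Theta_{\mathbb Z^d}(\tau)\ge\tau^{-d/2}$, so (12) settles the case $u\le4$. If $u\ge4$, then
$$4e^{-u/2}\le e^{-\pi\tau}\le\ln(1+2e^{-\pi\tau})\le\ln\Theta_{\mathbb Z}(\tau),$$
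and the first claim applies. ∎

**Proof of Corollary 7.** Let $L=\Lambda^*$, so that $G$ is a subgroup of $\mathbb T_L=\mathbb R^d/\Lambda$ with quotient $\mathbb R^d/\mathbb Z^d$.

*Lower bound.* Let $g$ be smooth and positive on $\mathbb T_L$, and let $\bar g^2$ be the average of $g^2$ over the cosets of $G$. Then $\|\nabla\bar g\|_2\le\|\nabla g\|_2$ and $\|g(\cdot+\mathbf e_i)-g\|_2\le\|\partial_ig\|_2$. The chain rule for entropy gives
$$c_{LS}(L)\le c_G+c_{LS}(\mathbb Z^d)=c_G+\frac1{2\pi^2}.$$
The lower bound follows from (2).

*Upper bound.* It suffices to treat $f>0$, viewed as a $\Lambda$-periodic function on $\mathbb Z^d$. Write $\mathcal E_i=\mathbb E(f(x+\mathbf e_i)-f(x))^2$.

Let $T_i$ extend a function from integer to real values of the $i$-th variable. At $j+y$, with $j\in\mathbb Z$ and $0\le y\le1$, it takes the average of the values at $j$ and $j+1$ with weights $\cos^2(\pi y/2)$ and $\sin^2(\pi y/2)$. These operators commute, and they preserve means and $\Lambda$-periodicity. Define a Lipschitz function $g>0$ on $\mathbb T_L$ by $g^2=T_1\cdots T_df^2$.

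The maps $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ and $(u,v)\mapsto v^2/u$ are jointly convex. Hence, for $l\ne i$, the operator $T_l$ increases neither the discrete nor the continuous energy of the square root in direction $i$. It remains to make two one-dimensional estimates, for neighbouring values $a\ge b>0$.

First, $h(y)=(a^2\cos^2(\pi y/2)+b^2\sin^2(\pi y/2))^{1/2}$ satisfies $|h'|\le\frac\pi2(a-b)$. This is because $(a+b)\sin(\pi y/2)\cos(\pi y/2)\le h(y)$, by the Cauchy–Schwarz inequality. Hence $\|\partial_ig\|_2^2\le\frac{\pi^2}4\mathcal E_i$.

Second, under any weights, the entropy of the two values $a^2,b^2$ is at most
$$b^2\ln(b^2/a^2)-b^2+a^2\le3(a-b)^2 .$$
Here we used $\operatorname{Ent}(u)\le\mathbb E[u\ln(u/a^2)-u+a^2]$ and $\ln(b/a)\le b/a-1$. The entropy lost in applying $T_i$ is an average of such two-point entropies, so it is at most $3\mathcal E_i$.

Inequality (3) extends to Lipschitz functions by approximation. Altogether,
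$$\operatorname{Ent}(f^2)\le\operatorname{Ent}(g^2)+3\sum_i\mathcal E_i\le\Big(\frac\pi4\Delta^2+3\Big)\sum_i\mathcal E_i\le4\Delta^2\sum_i\mathcal E_i .\qquad∎$$

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] K. Ball, F. Barthe and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119, 2003.

[3] J. Bennett, A. Carbery, M. Christ and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] D. Dadush and O. Regev. Towards strong reverse Minkowski-type inequalities for lattices. *FOCS*, 2016.

[7] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 1996.

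[8] Y. Eisenberg, O. Regev and N. Stephens-Davidowitz. A tight reverse Minkowski inequality for the Epstein zeta function. arXiv:2201.05201.

[9] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[10] O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129, 2004.

[11] G. Lecué and S. Mendelson. Performance of empirical risk minimization in linear aggregation. *Bernoulli* 22, 2016.

[12] B. Letwin, V. Reis and T. Rothvoss. Strongly log-concave measures and lattices. arXiv:2610.29238.

[13] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[14] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

[15] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024. arXiv:1611.05979.

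[16] O. Regev and N. Stephens-Davidowitz. A simple proof of a reverse Minkowski theorem for integral lattices. arXiv:2306.03697.

[17] A. Saumard. On optimality of empirical risk minimization in linear aggregation. arXiv preprint, 2016; *Bernoulli* 24, 2018.

[18] U. Shapira and B. Weiss. A volume estimate for the set of stable lattices. arXiv:1408.1248.

[19] U. Shapira and B. Weiss. Stable lattices and the diagonal group. *J. Eur. Math. Soc.* 18, 2016.

[20] A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[21] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37, 1980.
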